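# A Short Proof That Wasserstein Kernels Are Nondegenerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression with inputs in the Wasserstein space of the real line rests on a theorem of Bachoc, Gamboa, Loubes and Venet: the kernel $W_2^{2H}$ is negative definite exactly for $0\le H\le 1$, and nondegenerate exactly for $0<H<1$. We prove this theorem by lifting quantile functions to a large sphere and applying the binomial series. One inequality gives both assertions, with no integral representation, Gaussian kernel or Fourier transform. We also give short, complete proofs of the accompanying results on maximum likelihood estimation and prediction.

## I. Introduction

Kriging forecasts an unknown function by conditioning a Gaussian process on finitely many of its values. The method asks two things of a kernel. It must be positive definite, so that the process exists, and it should be nondegenerate, so that covariance matrices can be inverted.

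When the inputs are probability distributions on $\mathbb R$, it is natural to build the kernel from the Wasserstein distance $W_2$. Absolutely continuous inputs were considered in [2], and general inputs by Bachoc, Gamboa, Loubes and Venet [1]. All the models of [1] derive from one result, [1, Theorem IV.3], which determines when $W_2^{2H}$ is negative definite and when it is nondegenerate. This is the main theorem that we reprove, as Theorem III.3 below. The proof in [1] quotes the fact that fractional powers preserve negative definiteness. It then obtains nondegeneracy by contradiction, applying that fact again on a product space.

Other proofs are available. Quantile functions embed the Wasserstein space in a Hilbert space, where the result goes back to Schoenberg [3], [4] (see [5] for the use of such embeddings in Kriging). Negative definiteness can also be read from the Fourier or moving average representation of the fractional Brownian field (see for instance [6]). The shortest proof known to us that includes nondegeneracy is that of Li and Weston [7, Theorem 5.4]. It starts from the positive definiteness of $e^{-sW_2^2}$, usually proved with the exponential series and Schur's product theorem. It then applies the formula
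$$x^H=C_H\int_0^\infty(1-e^{-sx})\,s^{-1-H}\,ds,$$
and gets strictness from the behavior of the integrand as $s\to\infty$.

In this paper we show that the exponential kernels and the integral can both be dropped. On a sphere, the fractional power is itself a power series in the inner product, with coefficients of the right sign. Moving the points onto a large sphere and adding $\varepsilon$ to their squared distances changes the kernel by $O(\varepsilon)$ off the diagonal and by $\varepsilon^H$ on it. The strict inequality follows at once.

We then turn to the asymptotic results of [1], whose proofs rely on [8]. We prove consistency with no compactness or smoothness assumption, and we obtain a rate for the prediction from a Taylor expansion, in place of a Sobolev embedding.

Section II fixes the definitions. Section III states the results on kernels and explains the argument. Section IV, which is independent of Section III, deals with estimation and prediction. All proofs are in the appendix.

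## II. Generalities

*a) The Monge-Kantorovich distance.* Let $\mathcal W_2(\mathbb R)$ be the set of laws of square integrable real random variables. By definition, $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E(X-X')^2$ over all pairs with $X\sim\mu$ and $X'\sim\nu$. Write $q_\mu(u)=\inf\{x:\mu((-\infty,x])\ge u\}$ for the quantile function. We use the classical formula
$$W_2(\mu,\nu)=\|q_\mu-q_\nu\|_{L^2(0,1)}\tag{1}$$
(see [9, Theorem 2.18]; its proof is recalled in Appendix A).

*b) Covariance kernels.* For a symmetric kernel $K$, consider the sums
$$\sum_{i,j=1}^n c_ic_jK(\mu_i,\mu_j).\tag{2}$$
We call $K$ *positive definite*, or a *covariance kernel*, if they are all nonnegative. We call it *negative definite* if they are nonpositive whenever $\sum_i c_i=0$. It suffices to test distinct points, since repeated points can be merged. In either case $K$ is *nondegenerate* if the inequality is strict for distinct points and $c\ne0$.

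*c) Stationarity.* A Gaussian process is *stationary* if its mean is constant and its covariance is unchanged by the isometries of the index space.

*d) The exponent zero.* We take $H\ge0$, since negative powers are infinite on the diagonal, and we set $W_2^0\equiv1$. This is the convention under which $H=0$ is degenerate, as stated in [1]. The definition of negative definiteness in [1] also asks for a zero diagonal, which holds for every $H>0$. If one imposes it at $H=0$, the kernel becomes $\mathbf 1_{\mu\ne\nu}$. Then (2) equals $-\sum_i c_i^2$ for distinct points and $\sum_i c_i=0$, so that this kernel is negative definite and nondegenerate.

## III. Gaussian Process Models on the Wasserstein Space

The three theorems below are Theorems IV.1, IV.2 and IV.3 of [1].

### A. Fractional Brownian motion

Given an origin $\mu_0\in\mathcal W_2(\mathbb R)$, let
$$K^{H,\mu_0}(\mu,\nu)=\tfrac12\left(W_2^{2H}(\mu_0,\mu)+W_2^{2H}(\mu_0,\nu)-W_2^{2H}(\mu,\nu)\right).$$
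For $H>0$ the variance at $\mu_0$ is zero, so nondegeneracy necessarily refers to inputs other than $\mu_0$.

**Theorem III.1.** *Let $0\le H\le1$. Then $K^{H,\mu_0}$ is a covariance kernel on $\mathcal W_2(\mathbb R)$. It is nondegenerate on $\mathcal W_2(\mathbb R)\setminus\{\mu_0\}$ exactly when $0<H<1$.*

### B. Stationary processes

A continuous function $F$ on $[0,\infty)$ is *completely monotone* if $(-1)^kF^{(k)}\ge0$ on $(0,\infty)$ for all $k\ge0$. By Bernstein's theorem (see [10]), this means that $F(x)=\int_{[0,\infty)}e^{-\lambda x}\,d\pi(\lambda)$ for a finite positive measure $\pi$. We use this representation only for the next statement.

**Theorem III.2.** *Let $F$ be completely monotone and $0<H\le1$. Then $F(W_2^{2H})$ is a covariance kernel, and the Gaussian processes with this covariance and a constant mean are stationary.*

### C. Ideas of proof

Both statements follow from the main theorem.

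**Theorem III.3.** *The kernel $W_2^{2H}$ is negative definite exactly when $0\le H\le1$. It is moreover nondegenerate exactly when $0<H<1$.*

Given finitely many quantile functions, we add one coordinate to each so as to place them on a sphere of radius $\varepsilon^{-1/2}$. On this sphere, the binomial series writes $(\varepsilon+\|v-v'\|^2)^H$ as a constant minus a nonnegative combination of the kernels $\langle v,v'\rangle^k$. Weights with sum zero remove the constant, and each power contributes a sum of squares. Returning to the original points, we obtain
$$\sum_{i,j}c_ic_jW_2^{2H}(\mu_i,\mu_j)\le-\varepsilon^H\sum_i c_i^2+O(\varepsilon).\tag{3}$$
For $0<H<1$, the right-hand side is negative when $\varepsilon$ is small.

**Remark.** The ingredients are known. The positivity of the powers of an inner product is due to Schur [11]. Power series in the inner product on spheres were studied by Schoenberg [12], and the binomial series is used for kernels of hyperbolic type in [13]. Approximating flat space by large spheres is classical. A comparison of $\varepsilon^H$ with $\varepsilon$ also drives the contradiction argument of [1], adapted there from [14]. Our contribution is to combine these ideas in the single estimate (3), which does not require knowing beforehand that $W_2^{2H}$ is negative definite.

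## IV. Model Selection and Regression

### A. Maximum likelihood and prediction

Let $\{K_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^p$, be a family of covariance kernels on $\mathcal W_2(\mathbb R)$. We observe $y\in\mathbb R^n$ at inputs $\mu_1,\dots,\mu_n$, which may depend on $n$. Put $R_\theta=[K_\theta(\mu_i,\mu_j)]_{i,j}$ and $r_\theta(\mu)=[K_\theta(\mu,\mu_i)]_i$, and define
$$L_\theta=\frac1n\ln\det R_\theta+\frac1n\,y^tR_\theta^{-1}y,\qquad \hat Y_\theta(\mu)=r_\theta(\mu)^tR_\theta^{-1}y.$$
The estimator $\hat\theta$ is any measurable minimizer of $L_\theta$. As in [1], its existence is assumed.

### B. Asymptotic properties

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial_i=\partial/\partial\theta_i$. Fix $A,\ell,\kappa>0$ and $\tau>1$, and let $\rho(t)=A/(1+t^{1+\tau})$. The following are Conditions V.1 to V.8 of [1].

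**Condition 1.** Each $\mu_i$ is supported in $[i,i+\ell]$.

**Condition 2.** For all $\theta$, $K_\theta=F_\theta(W_2)$ with $|F_\theta|\le\rho$.

**Condition 3.** We have $y\sim\mathcal N(0,R_0)$, where $R_0=R_{\theta_0}$ and $\theta_0\in\Theta$.

**Condition 4.** For all $n$ and $\theta$, the eigenvalues of $R_\theta$ are at least $\kappa$.

**Condition 5.** For all $\alpha>0$, $\ \liminf_n\inf_{\|\theta-\theta_0\|\ge\alpha}\frac1n\|R_\theta-R_0\|_F^2>0$.

**Condition 6.** The map $\theta\mapsto F_\theta(t)$ is $C^1$, with partial derivatives bounded in absolute value by $\rho(t)$.

**Condition 7.** This map is $C^3$, and the same bound holds at orders two and three.

**Condition 8.** For all $u\in\mathbb R^p\setminus\{0\}$, $\ \liminf_n\frac1n\|\sum_i u_i\partial_iR_{\theta_0}\|_F^2>0$.

The next three theorems correspond to Theorems V.9, V.10 and V.11 of [1].

**Theorem IV.1.** *Conditions 1 to 5 imply that $\hat\theta\to\theta_0$ in probability, whatever the set $\Theta$.*

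The other two results involve the position of $\theta_0$ in $\Theta$, which is left implicit in [1]. For the first we make the usual assumption that $\theta_0$ is interior, without which a centered normal limit fails in general. Let
$$M_{ij}=\frac1{2n}\operatorname{Tr}\left(R_0^{-1}\,\partial_iR_{\theta_0}\,R_0^{-1}\,\partial_jR_{\theta_0}\right).$$

**Theorem IV.2.** *Under Conditions 1 to 8, the eigenvalues of $M$ stay in a compact subset of $(0,\infty)$ for large $n$. If $\theta_0$ is interior to $\Theta$, then $\sqrt n\,M^{1/2}(\hat\theta-\theta_0)$ converges in law to $\mathcal N(0,I_p)$.*

**Theorem IV.3.** *Assume Conditions 1 to 8, and that $\theta_0$ is interior or $\Theta$ is convex. Then for each $\mu\in\mathcal W_2(\mathbb R)$,*
$$\hat Y_{\hat\theta}(\mu)-\hat Y_{\theta_0}(\mu)=O_{\mathbb P}(n^{-1/2}).$$

In [1] this last difference is shown to be $o_{\mathbb P}(1)$.

Let us comment on the proofs. The consistency argument of [1], [8], [15] uses derivatives in $\theta$ and a compact parameter set, neither of which is provided by Conditions 1 to 5. We use instead that every $F_\theta$ is automatically monotone, so that the model contains only polynomially many matrices after rounding. We conclude by the standard combination of Hellinger affinity and counting (see for instance [16]). A related consistency result, for sieve estimators of Euclidean isotropic covariances, is given in [17]. Asymptotic normality follows from the classical expansion of the score, with the same final step as in [15].

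## V. Conclusion

Once the quantile formula is known, the negative definiteness and the nondegeneracy of $W_2^{2H}$ follow from the binomial series, a sum of squares and a first-order estimate. The argument applies unchanged to any subset of a Hilbert space, and hence to the embeddings of multidimensional distributions in [5]. It does not apply to the multidimensional Wasserstein distance itself, which is not Hilbertian.

## Appendix: Proofs

### A. Proof for Section II

*Proof of (1).* We recall the argument of Hoeffding and Dall'Aglio. For $X\sim\mu$ and $X'\sim\nu$, Tonelli's theorem gives
$$\mathbb E(X-X')^2=2\iint_{s<t}\big[\mathbb P(X\le s,\,X'>t)+\mathbb P(X'\le s,\,X>t)\big]\,ds\,dt.$$
The first probability is at least $(\mathbb P(X\le s)-\mathbb P(X'\le t))_+$, and the second satisfies the symmetric bound. These bounds depend only on $\mu$ and $\nu$. Both are equalities for $X=q_\mu(U)$ and $X'=q_\nu(U)$, with $U$ uniform on $(0,1)$. ∎

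### B. Proofs for Section III

*Proof of Theorem III.3.* Let $0<H\le1$. Fix distinct $\mu_1,\dots,\mu_n$ and $c\ne0$ with $\sum_i c_i=0$. For small $\varepsilon>0$, put
$$h_i=\sqrt{1/\varepsilon-\|q_{\mu_i}\|^2},\qquad v_i=(q_{\mu_i},h_i)\in L^2(0,1)\oplus\mathbb R,\qquad a_{ij}=\varepsilon+\|v_i-v_j\|^2.$$

Since $\|v_i\|^2=1/\varepsilon$, we have $a_{ij}=T-2\langle v_i,v_j\rangle$, where $T=\varepsilon+2/\varepsilon>2|\langle v_i,v_j\rangle|$. The binomial series therefore converges and gives
$$a_{ij}^H=T^H-\sum_{k\ge1}b_k\langle v_i,v_j\rangle^k,\qquad b_k=\frac{2^kT^{H-k}}{k!}\,H\prod_{m=1}^{k-1}(m-H)\ge0.$$
In orthonormal coordinates on the span of the $v_i$,
$$\sum_{i,j}c_ic_j\langle v_i,v_j\rangle^k=\sum_{l_1,\dots,l_k}\Big(\sum_i c_i\,v_{i,l_1}\cdots v_{i,l_k}\Big)^2\ge0.$$
The constant $T^H$ contributes nothing because $\sum_i c_i=0$. Hence $\sum_{i,j}c_ic_ja_{ij}^H\le0$.

On the diagonal, $a_{ii}^H=\varepsilon^H$. Off the diagonal,
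$$h_i-h_j=\frac{\|q_{\mu_j}\|^2-\|q_{\mu_i}\|^2}{h_i+h_j}=O(\sqrt\varepsilon),$$
so (1) gives $a_{ij}=W_2^2(\mu_i,\mu_j)+O(\varepsilon)$. Since $x^H$ is differentiable at $W_2^2(\mu_i,\mu_j)>0$, we get $a_{ij}^H=W_2^{2H}(\mu_i,\mu_j)+O(\varepsilon)$ for $i\ne j$. Thus
$$\sum_{i,j}c_ic_jW_2^{2H}(\mu_i,\mu_j)\le-\varepsilon^H\sum_i c_i^2+O(\varepsilon).$$
The left-hand side does not depend on $\varepsilon$. The right-hand side tends to zero with $\varepsilon$, and is negative for small $\varepsilon$ if $H<1$. This proves negative definiteness for $0<H\le1$ and nondegeneracy for $0<H<1$.

Conversely, give the weights $1,-2,1$ to any measure and its translates by $1$ and $2$. For $H>0$ the sum (2) is $2(4^H-4)$, which is zero for $H=1$ and positive for $H>1$. For $H=0$ the kernel is constant, and (2) vanishes whenever $\sum_i c_i=0$. ∎

*Proof of Theorem III.1.* For $H=0$ the kernel is the constant $1/2$, a degenerate covariance. For $H>0$, given $c_1,\dots,c_n$, put $c_0=-\sum_{i\ge1}c_i$. Then
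$$\sum_{i,j=1}^n c_ic_jK^{H,\mu_0}(\mu_i,\mu_j)=-\frac12\sum_{i,j=0}^n c_ic_jW_2^{2H}(\mu_i,\mu_j).$$
By Theorem III.3 this is nonnegative. It is positive if $H<1$, $c\ne0$ and $\mu_0,\dots,\mu_n$ are distinct. For $H=1$ it vanishes at the translates of $\mu_0$ by $1$ and $2$, with weights $-2$ and $1$. ∎

*Proof of Theorem III.2.* Let $X$ be a centered Gaussian process with covariance $K^{H,\mu_0}$. The variance of $X(\mu)-X(\nu)$ is $W_2^{2H}(\mu,\nu)$, so for $\lambda\ge0$,
$$\sum_{j,k}c_jc_ke^{-\lambda W_2^{2H}(\mu_j,\mu_k)}=\mathbb E\Big|\sum_j c_je^{\mathrm i\sqrt{2\lambda}X(\mu_j)}\Big|^2\ge0.$$
Integrating against $\pi$ proves the first claim. The second holds because the kernel is a function of the distance. ∎

### C. Proofs for Section IV

Below, $C$ denotes constants independent of $n$ and $\theta$, and the $\xi_k$ are independent standard normal variables. Lemmas A.1 and A.2 are proved in Appendix D.

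The norm of a symmetric matrix is at most its largest absolute row sum. By Lemma A.1 and Condition 4, the norms of $R_\theta$, $R_\theta^{-1}$ and $r_\theta(\mu)$ are therefore at most $C$. Under Conditions 6 and 7, so are those of their derivatives up to order three, since $\partial_iR_\theta^{-1}=-R_\theta^{-1}(\partial_iR_\theta)R_\theta^{-1}$.

Moreover $\mathbb E\|y\|^2\le An$ and $\operatorname{Var}\|y\|^2=2\operatorname{Tr}R_0^2\le Cn$. The event $\Omega_n=\{\|y\|^2\le2An\}$ thus has probability tending to one.

*Proof of Theorem IV.1.* Fix $\alpha>0$ and let $\Theta_\alpha=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\alpha\}$.

We first consider a single $\theta$. Let $\lambda_k\in(0,C]$ be the eigenvalues of $R_0^{-1/2}R_\theta R_0^{-1/2}$. Diagonalization gives
$$n(L_\theta-L_{\theta_0})=\sum_k\big[\ln\lambda_k+(\lambda_k^{-1}-1)\xi_k^2\big].$$
Using $\mathbb Ee^{-s\xi_k^2}=(1+2s)^{-1/2}$ for $s>-1/2$, we obtain
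$$\mathbb E\,e^{-n(L_\theta-L_{\theta_0})/4}=\prod_k\Big(1-\frac{(\lambda_k-1)^2}{(\lambda_k+1)^2}\Big)^{1/4}\le e^{-\|R_\theta-R_0\|_F^2/C},$$
because $\sum_k(\lambda_k-1)^2\ge\|R_\theta-R_0\|_F^2/\|R_0\|^2$. By Condition 5, there is $\eta>0$ such that this bound is at most $e^{-n\eta/2}$ for all large $n$ and all $\theta\in\Theta_\alpha$. Markov's inequality yields
$$\mathbb P(L_\theta\le L_{\theta_0}+\eta)\le e^{-n\eta/4},\qquad\theta\in\Theta_\alpha.\tag{4}$$

Now let $\varepsilon>0$ and $d_{ij}=W_2(\mu_i,\mu_j)$. Partition $\Theta_\alpha$ according to the integer matrix $[\lfloor F_\theta(d_{ij})/\varepsilon\rfloor]_{i,j}$. By Lemma A.2, its entries lie in $[0,A/\varepsilon]$ and are nonincreasing in $d_{ij}$. The matrix is thus determined by the number of its entries that are at least $k$, for each integer $1\le k\le A/\varepsilon$. So there are at most $(n^2+1)^{A/\varepsilon}$ classes.

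If $\theta$ and $\theta'$ are in the same class, then
$$|F_\theta(d_{ij})-F_{\theta'}(d_{ij})|\le\min(\varepsilon,\rho(d_{ij}))\le\sqrt{\varepsilon\rho(d_{ij})},$$
and Lemma A.1 gives $\|R_\theta-R_{\theta'}\|\le C\sqrt\varepsilon$. On symmetric matrices with eigenvalues at least $\kappa$, the maps $R\mapsto\frac1n\ln\det R$ and $R\mapsto R^{-1}$ are Lipschitz for the operator norm, with constants $\kappa^{-1}$ and $\kappa^{-2}$. We can therefore fix $\varepsilon$, independently of $n$, so that on $\Omega_n$ the function $L_\theta$ varies by at most $\eta$ within each class.

Choose one deterministic representative per class. If $\Omega_n$ occurs and $\hat\theta\in\Theta_\alpha$, the representative $\theta'$ of $\hat\theta$ satisfies $L_{\theta'}\le L_{\hat\theta}+\eta\le L_{\theta_0}+\eta$. By (4),
$$\mathbb P(\hat\theta\in\Theta_\alpha)\le\mathbb P(\Omega_n^c)+(n^2+1)^{A/\varepsilon}e^{-n\eta/4}\longrightarrow0.\qquad∎$$

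*Proof of Theorems IV.2 and IV.3.* For $u\in\mathbb R^p$, let $D_u=\sum_i u_i\partial_iR_{\theta_0}$. Then
$$u^tMu=\frac1{2n}\|R_0^{-1/2}D_uR_0^{-1/2}\|_F^2,$$
which lies between $\|D_u\|_F^2/(Cn)$ and $C\|u\|^2$. In particular $M$ is bounded. If $u_n^tMu_n\to0$ along a subsequence, with $\|u_n\|=1$, any limit point of the $u_n$ would then violate Condition 8. This proves the claim on the eigenvalues.

For symmetric $B$, put $Q(B)=\frac1n\big(y^tBy-\operatorname{Tr}(BR_0)\big)$. On $\Omega_n$ we have $|Q(B)|\le C\|B\|$ for all $B$ simultaneously. For deterministic $B$, the variable $Q(B)$ is centered, with
$$\operatorname{Var}Q(B)=2n^{-2}\operatorname{Tr}(BR_0BR_0)\le C\|B\|^2/n.\tag{5}$$
With $P_i(\theta)=R_\theta^{-1}(\partial_iR_\theta)R_\theta^{-1}$, differentiation gives
$$\partial_iL_\theta=\frac1n\operatorname{Tr}\big(P_i(\theta)(R_\theta-R_0)\big)-Q(P_i(\theta)).$$

Let $\Delta=\hat\theta-\theta_0$ and $Z_i=Q(P_i(\theta_0))$. Suppose that $\theta_0$ is interior or $\Theta$ is convex. By Theorem IV.1, with probability tending to one, $\Omega_n$ occurs and the segment $[\theta_0,\hat\theta]$ lies in $\Theta$. On this event, Taylor's formula for $R_\theta$ and $P_i(\theta)$ gives
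$$\partial_iL_{\hat\theta}=2(M\Delta)_i-Z_i-\sum_j\Delta_j\,Q(\partial_jP_i(\theta_0))+O(\|\Delta\|^2).$$
By (5) and consistency,
$$\nabla L_{\hat\theta}=2M\Delta-Z+o_{\mathbb P}(1)\|\Delta\|,\qquad Z=O_{\mathbb P}(n^{-1/2}).\tag{6}$$
Since $\hat\theta$ minimizes $L_\theta$ on the segment, $\Delta^t\nabla L_{\hat\theta}\le0$. Together with (6) and the lower bound on $M$, this yields $\Delta=O_{\mathbb P}(n^{-1/2})$.

For the prediction, write $\hat Y_\theta(\mu)=w_\theta^ty$ with $w_\theta=R_\theta^{-1}r_\theta(\mu)$. The first two derivatives of $w_\theta$ have norm at most $C$, so
$$\hat Y_{\hat\theta}(\mu)-\hat Y_{\theta_0}(\mu)=\sum_i\Delta_i\,(\partial_iw_{\theta_0})^ty+O(\|\Delta\|^2\|y\|).$$
Each $(\partial_iw_{\theta_0})^ty$ is centered with bounded variance, and $\|y\|=O_{\mathbb P}(\sqrt n)$. Both terms are thus $O_{\mathbb P}(n^{-1/2})$, which proves Theorem IV.3.

Finally, let $\theta_0$ be interior. Then $\nabla L_{\hat\theta}=0$ with probability tending to one, and (6) gives
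$$\sqrt n\,M^{1/2}\Delta=\tfrac{\sqrt n}2M^{-1/2}Z+o_{\mathbb P}(1).$$
For a unit vector $u$, put $B=\sum_i(M^{-1/2}u)_iP_i(\theta_0)$, which has bounded norm. Diagonalizing $R_0^{1/2}BR_0^{1/2}$, we get
$$\tfrac{\sqrt n}2u^tM^{-1/2}Z=\tfrac{\sqrt n}2Q(B)=\sum_{k=1}^n\beta_k(\xi_k^2-1),\qquad|\beta_k|\le Cn^{-1/2}.$$
By (5) and the definition of $M$, this sum has variance one. Since $\sum_k|\beta_k|^3\to0$, Lyapunov's theorem shows that it converges in law to $\mathcal N(0,1)$. The Cramér-Wold device completes the proof of Theorem IV.2. ∎

### D. Technical lemmas for Section IV

**Lemma A.1.** *Under Condition 1, $\sum_{j=1}^n\sqrt{\rho(W_2(\mu,\mu_j))}$ is bounded uniformly in $n$ and $\mu$. The same holds without the square root.*

*Proof.* Let $m$ be the mean of $\mu$. The distance $W_2$ is at least the difference of the means, so $W_2(\mu,\mu_j)\ge(|m-j|-\ell)_+$. The function $\sqrt\rho$ is bounded, decreasing, and integrable because $\tau>1$. This gives the first claim. The second follows from $\rho\le\sqrt{A\rho}$. ∎

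**Lemma A.2.** *If $F(W_2)$ is a covariance kernel on $\mathcal W_2(\mathbb R)$, then $F$ is nonincreasing. In particular, Condition 2 implies $0\le F_\theta\le\rho$.*

For continuous radial kernels on a Hilbert space of infinite dimension, monotonicity is contained in Schoenberg's characterization [18]. We use a direct argument with two simplices, which needs no continuity.

*Proof.* Let $0\le s<t$, $m\ge2$ and $N=2m+1$. With $(e_k)$ the standard basis of $\mathbb R^N$, put
$$x_i=\frac s{\sqrt2}\,e_i+\mathbf 1_{i>m}\sqrt{t^2-s^2}\;e_N,\qquad1\le i\le2m.$$
These points form two groups of size $m$, with distances $s$ within a group and $t$ between groups. Let $\nu_i=\frac1N\sum_{k=1}^N\delta_{kD+\sqrt N x_{i,k}}$, with $D$ so large that the atoms of each $\nu_i$ increase with $k$. By (1), $W_2(\nu_i,\nu_j)=\|x_i-x_j\|$.

Taking weights $1$ on the first group and $-1$ on the second in (2), we obtain
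$$2mF(0)+2m(m-1)F(s)-2m^2F(t)\ge0.$$
Dividing by $2m^2$ and letting $m\to\infty$ gives $F(s)\ge F(t)$. Under Condition 2, $F_\theta$ also tends to zero at infinity, so it is nonnegative. ∎
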